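# When Randomized Policies Can Be Trusted: The Exact Asymptotic Cost of Playing an Optimal Lottery with Unknown Model Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

A training period can safely end once a single policy is optimal for every model consistent with the data. Under budget constraints, or against an opponent, this may never happen, because optimal behavior is a lottery whose probabilities vary with the unknown parameters. We ask instead that the deployed policy agree with a draw from an exactly optimal lottery, except with probability δ. We assume a simulator with finitely many outcomes, finitely many pure policies, and a closed convex set of optimal lotteries. We prove that training can end, with probability tending to one as δ → 0, if and only if some optimal lottery is stable under perturbations of the model. We also determine the length of training to first order. Each pure policy $z$ has a price $T_z$, and a run that outputs $z$ needs $(T_z+o(1))\ln(1/\delta)$ samples and no more. For semialgebraic problems, which include constrained MDPs and finite zero-sum games, one procedure attains these prices in probability at every stable model, and the optimal expected training time at almost every model. The procedure is not computationally efficient.

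---

An agent that will act without supervision must decide when its training is over. For Markov decision processes (MDPs), Brunskill (2010), building on Even-Dar, Mannor and Mansour (2006), analyzed a natural criterion: stop when the remaining uncertainty cannot change the optimal policy. When the optimal policy is unique, this needs no accuracy parameter ε, and its cost is governed by the gap between the best and second-best actions.

The domains that motivated this criterion were games, space robots and drug dosing, and all three can require randomization. A player must be unpredictable, and a rover or physician with a risk budget may do best by mixing two policies. The mixing probabilities depend on the unknown parameters, so typically no lottery is optimal throughout a confidence region. The usual response is to bring ε back, which is expensive. Reporting an ε-equilibrium of a 2×2 game with a unique, mixed equilibrium takes order $1/\epsilon^2$ samples (Maiti, Jamieson and Ratliff 2023).

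However, an agent that is deployed once needs only one draw from the optimal lottery. We characterize when such a draw can be trusted, and show that the optimal cost as δ → 0 is

$$\Big(\min_{\mu}\sum_z \mu_z T_z+o(1)\Big)\ln(1/\delta).$$

Here μ ranges over the stable optimal lotteries, and $T_z$ is the cost of establishing that $z$ can receive positive probability. Thus the agent pays only to justify the policy it actually draws. To first order it pays nothing for the mixing probabilities or for the rest of the support. The formula is the mean of the limiting distribution of the training time at every stable model. It is the expected training time under a further smoothness condition, which holds almost everywhere in semialgebraic problems.

The closest earlier results give exact constants for identifying a correct answer. Garivier and Kaufmann (2016) treat a unique best arm, and Degenne and Koolen (2019) allow several correct answers. Poiani, Bernasconi and Celli (2025) allow infinitely many, and Al Marjani and Proutiere (2021) give the lower bound for MDPs. In these works each output is right or wrong on its own, whereas our requirement constrains the *distribution* of the output. Jiang and Ye (2024) obtain an instance-dependent $\tilde O(1/\epsilon)$ bound for constrained MDPs, and Jiang and Zhang (2026) develop a related approach for games.

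A second line of work, on Bernoulli factories, draws exactly from a distribution that depends on unknown parameters (Keane and O'Brien 1994; Nacu and Peres 2005; Dughmi et al. 2017; Paes Leme and Schneider 2022). Optimal lotteries generally admit no such factory, since they can jump and their coordinates can vanish on open sets. We use factories locally, as a subroutine.

## Background

Let $X$ be a finite set of experiments, such as state-action pairs, and let Ω be a finite set of outcomes. A *model* $P$ gives a distribution $P_x$ on Ω for each $x\in X$. We write

$$\|P-Q\|=\max_x\|P_x-Q_x\|_1 .$$

The true model lies in a known set $\mathcal M$.

Let $Z$ be a finite set of pure policies. A *lottery* is a probability vector on $Z$, and distances between lotteries are Euclidean. Each $P\in\mathcal M$ has a nonempty, closed, convex set $\mathrm{Opt}(P)$ of optimal lotteries. The map Opt is known. Two examples are the following.

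- In a discounted constrained MDP (Altman 1999), $Z$ is the set of deterministic stationary policies and $\mathcal M$ is the set of feasible models. The optimal lotteries maximize expected reward subject to budgets on expected costs.
- In a finite two-player zero-sum game, possibly with imperfect information, $X$ is the set of chance nodes and $Z$ is the set of pure strategies of one player. The optimal lotteries are the minimax strategies.

A *trainer* repeatedly chooses an experiment $x$ and observes an independent draw from $P_x$. It may randomize, and it may halt and output some $\hat z\in Z$. Let τ be its number of samples, with $\tau=\infty$ if it never halts. Let $\lambda_z(P)$ be the probability that it outputs $z$. Define

$$\mathrm{err}_P(\lambda)=\min_{\mu\in \mathrm{Opt}(P)}\sum_z(\lambda_z-\mu_z)_+ .$$

This function of λ is convex, nondecreasing and 1-Lipschitz in $L_1$. If λ is a lottery, it is the total variation distance from λ to $\mathrm{Opt}(P)$.

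The trainer is **δ-trustworthy** if $\mathrm{err}_P(\lambda(P))\le\delta$ for all $P\in\mathcal M$. Equivalently, it can be coupled with a draw from an optimal lottery so that it outputs a different policy with probability at most δ. For an ordinary MDP, this says that a suboptimal policy is returned with probability at most δ.

If such a trainer halts almost surely and returns are scaled to $[0,1]$, its expected loss of reward and its expected excess cost are at most δ. These statements average over the training data. In a game, the opponent may know the model and the trainer, but must not see the data.

We will need the largest probability that an optimal lottery can give to $z$, and the models for which it is small:

$$m_z(P)=\max_{\mu\in\mathrm{Opt}(P)}\mu_z,\qquad \mathrm{Alt}_z(\eta)=\{P'\in\mathcal M: m_z(P')\le\eta\}.$$

For $u\in(0,\infty)^X$, write

$$D_u(P,P')=\sum_x u_x\,\mathrm{KL}(P_x\|P'_x).$$

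Throughout, $L=\ln(1/\delta)$ and $\delta'=\delta/5$.

Let $\hat P_n$ be the empirical model from $n$ samples of each experiment. The inequality of Weissman et al. (2003) and a union bound give

$$\Pr(\|\hat P_n-P\|\ge\rho)\le |X|\,2^{|\Omega|}e^{-n\rho^2/2}.\tag{1}$$

## Optimal Lottery Identification

Our trainer proposes one policy from a rough estimate of an optimal lottery, and tests only that policy. It withholds a small amount of probability, which it later spends to cancel the error of the estimate. Proposing and then verifying is a familiar design (Karnin 2016), and correcting a distribution through its residual is an idea of Keane and O'Brien (1994).

Fix a sequence of positive radii $r_j\downarrow0$. The trainer has an integer parameter $j\ge2$, and we put

$$\xi_j=\frac1{3j^2|Z|}.$$

**Proposal.** The trainer takes a pilot sample with empirical model $\hat P$. Its size depends only on $j$ and is chosen, using (1), so that $\Pr(\|\hat P-P\|>r_j/2)\le\xi_j$ for all $P$.

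A *plan* for $\hat P$ consists of a lottery $\hat\mu$ and a vector $u^z\in(0,\infty)^X$ for each $z$ in its support. For every model $Q$ with $\|Q-\hat P\|\le r_j$, it must satisfy

$$\mathrm{dist}(\hat\mu,\mathrm{Opt}(Q))\le\xi_j\quad\text{if }Q\in\mathcal M,\tag{2}$$

$$D_{u^z}(Q,P')\ge1\quad\text{for all such }z\text{ and all }P'\in\mathrm{Alt}_z(1/j).\tag{3}$$

The *price* of the plan is $\sum_z\hat\mu_z\|u^z\|_1$. Call $\hat P$ *active* if it has a plan of price at most $j$. For each active $\hat P$, fix such a plan whose price is within $1/j$ of the infimum. If $\hat P$ is active, then with probability $1-1/j$ the trainer proposes a draw from $\hat\mu$. In all other cases it proposes nothing.

**Test.** Given a proposal $z$, the trainer takes $n_x=\lceil(1+1/j)u^z_xL\rceil$ fresh samples of each $x$. It outputs $z$ if their empirical model is within $r_j$ of $\hat P$.

**Finish.** A *finisher* is a procedure that receives the proposal, if there is one, may take fresh samples, and outputs a policy. It is *valid for $Q\in\mathcal M$ at cost $n$* if, under $Q$:

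1. it uses at most $n$ samples in expectation, on every input; and
2. running the proposal, the test, and then the finisher if needed gives an output distribution with $\mathrm{err}_Q\le2\delta'$.

The trainer collects fresh data until one finisher is valid throughout the confidence region. This is Brunskill's criterion with a procedure in place of a policy.

---

**Algorithm 1** TrustedDraw

**Input:** δ, $j$

1. Take the pilot sample and generate the proposal.
2. **If** there is a proposal and it passes the test, **return** it.
3. **For** $n=1,2,\dots$ **do**
   - Sample each experiment once.
   - Let $B_n$ be the closed ball around the empirical model of the step 3 data, with radius $\rho_n=\sqrt{(2/n)\ln(|X|2^{|\Omega|}n^3/\delta')}$.
   - **If** some finisher is valid at cost $n$ for all $Q\in B_n\cap\mathcal M$, select one by a fixed rule depending only on $n$ and $B_n$. Run it and **return** its output. If it asks for more than $n/\delta'$ samples, abort it and return an arbitrary policy.

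---

## Bounding the Error of the Output

We first bound the errors of the test. Under $P'_x$, a sample of size $n_x$ has empirical distribution $Q_x$ with probability at most $e^{-n_x\mathrm{KL}(Q_x\|P'_x)}$. There are at most $(n_x+1)^{|\Omega|}$ empirical distributions (Cover and Thomas 2006). By (3), a proposal $z$ therefore passes under $P'\in\mathrm{Alt}_z(1/j)$ with probability at most

$$e^{-(1+1/j)L}\prod_x(n_x+1)^{|\Omega|}.$$

For fixed $j$ only finitely many plans are in use. This bound and (1) thus give a number $L_j$ such that the following hold for $L\ge L_j$, conditionally on the pilot and the proposal $z$.

**(T1)** If $m_z(P)\le1/j$, the test passes with probability at most δ′.

**(T2)** If $\|P-\hat P\|\le r_j/2$, the test fails with probability at most $\xi_j$.

From now on we assume $L\ge L_j$.

For active $\hat P$, let $\beta_P(\hat P)$ be $1-1/j$ times the probability of the pilot outcome $\hat P$. Sums involving $\beta_P$ range over the active outcomes. The distribution of the proposal and the probability of no proposal are

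$$p(P)=\sum\beta_P\,\hat\mu,\qquad a(P)=1-\sum\beta_P\ge1/j.$$

Let $e_z(P)$ be the probability that step 2 returns $z$. All these quantities are polynomials in $P$, and $e\le p$.

For $P\in\mathcal M$, let $\hat\mu_P$ be the point of $\mathrm{Opt}(P)$ nearest to $\hat\mu$. When $\|\hat P-P\|\le r_j$, condition (2) gives $\|\hat\mu-\hat\mu_P\|\le\xi_j$. The other outcomes have total probability at most $\xi_j$, and any two lotteries are within distance 2. Hence

$$\sum\beta_P\,\|\hat\mu-\hat\mu_P\|\le3\xi_j .\tag{4}$$

**Lemma 1.** *Algorithm 1 is δ-trustworthy, and $\mathrm{err}_P(e(P))\le\delta'$ for all $P\in\mathcal M$. Suppose also that, for a given $P\in\mathcal M$, a finisher is available whenever $n\ge N$ and $P\in B_n$. Then step 3, once reached, uses at most $(|X|+1)(N+1)+2$ samples in expectation under $P$.*

*Proof.* For each $z$ choose an optimal lottery attaining $m_z(P)$, and let $\bar\mu$ be their average. By convexity,

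$$\mu^+=\sum\beta_P\,\hat\mu_P+a(P)\,\bar\mu$$

is optimal. By (4),

$$\mu^+_z\ge p_z(P)-3\xi_j+\frac{m_z(P)}{j|Z|}.$$

So $\mu_z^+\ge p_z(P)\ge e_z(P)$ whenever $m_z(P)>1/j$. By (T1), the other coordinates of $e(P)$ sum to at most δ′. Thus $\mathrm{err}_P(e(P))\le\delta'$.

The data that determine $B_1,B_2,\dots$ are independent of steps 1 and 2, so we may generate them in advance and condition on them. There are three cases.

- No finisher is ever selected. The output distribution is then $e(P)$, whose error is at most δ′.
- A finisher is selected at a round with $P\in B_n$. By Markov's inequality it is aborted with probability at most δ′, so the error is at most 3δ′.
- A finisher is selected at a round with $P\notin B_n$. By (1), $\Pr(P\notin B_n)\le\delta'/n^3$, so this case has probability at most 2δ′.

Since $\mathrm{err}_P$ is convex and at most 1, the total error is at most $5\delta'=\delta$.

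For the last claim, the loop passes a round $n\ge N$ only if $P\notin B_n$. The expected number of rounds is therefore at most $N+1$, and each takes $|X|$ samples. Finishers selected with $P\in B_n$ add at most $N+1$ samples in expectation. The others add at most $\sum_n(\delta'/n^3)(n/\delta')\le2$. ∎

## Removing the Estimation Error

Step 3 will rarely be reached, but its expected cost could still dominate. We now construct finishers whose cost does not depend on δ.

Call a function on $\mathbb R^{X\times\Omega}$ *smooth* if it is twice differentiable and its second derivatives are Hölder continuous on bounded sets, with some exponent $h\in(0,1]$. Sums and products of smooth functions are smooth.

The next lemma assembles known ideas. Holtz, Nazarov and Peres (2011) relate smoothness to the running time of factories for one coin. The randomized telescoping sum is as in Rhee and Glynn (2015), and the final step is the Bernoulli race of Dughmi et al. (2017). We use the following case of Theorem 1 of Huber (2016). For each $\epsilon\in(0,1)$ there is an algorithm that turns a coin of unknown bias $q\le(1-\epsilon)/2$ into one toss of bias exactly $2q$, using at most $19/\epsilon$ tosses in expectation.

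**Lemma 2.** *Let $f_z$, for $z$ in a nonempty finite set $Y$, be smooth functions, and let $c>0$. There are a procedure and a constant $G$ with the following property. Under every model $P$ with $\min_z f_z(P)\ge c$, the procedure outputs $z$ with probability $f_z(P)/\sum_y f_y(P)$, and uses at most $G$ samples in expectation.*

*Proof.* We first build a bounded unbiased estimator of a smooth function $f$. Let $\Sigma(Q)$ be the covariance matrix of $\hat P_1$ under $Q$. Define

$$H(Q)=\mathrm{tr}\big(\nabla^2f(Q)\,\Sigma(Q)\big),\qquad g_n=f-\frac{H}{2n},$$

$$\Delta_n=g_{2n}(\hat P_{2n})-E\big[g_n(\hat P_n)\mid\hat P_{2n}\big].$$

Given $\hat P_{2n}=Q$, the model $\hat P_n$ is obtained by taking a uniformly random half of the data for each experiment. This conditional distribution does not involve $P$, so $\Delta_n$ is a known function of the data.

The conditional distribution has mean $Q$ and covariance $\Sigma(Q)/(2n-1)$. Its absolute central moments of order $s$ are $O(n^{-s/2})$, because Hoeffding's inequality holds for sampling without replacement (Hoeffding 1963). Taylor's theorem and the Hölder continuity of $H$ give, uniformly in $Q$,

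$$\begin{aligned}E[g_n(\hat P_n)\mid \hat P_{2n}=Q]&=f(Q)+\frac{H(Q)}{4n-2}-\frac{H(Q)}{2n}+O(n^{-1-h/2})\\&=g_{2n}(Q)+O(n^{-1-h/2}).\end{aligned}$$

Thus $|\Delta_n|=O(n^{-1-h/2})$ for every possible sample.

Draw $k\ge0$ with probability $w_k$ proportional to $2^{-k(1+h/2)}$, and return

$$W=g_1(\hat P_1)+\Delta_{2^k}/w_k .$$

This estimator is bounded. Its mean telescopes to $\lim_n E\,g_n(\hat P_n)=f(P)$. Its expected cost is $|X|\sum_kw_k2^{k+1}<\infty$.

Now let $W_z$ be such an estimator of $f_z$, and let $C>c$ bound every $|W_z|$. A coin tossed with bias $(C-W_z)/(2C)$, using a fresh copy of $W_z$, has overall bias

$$q=\frac12-\frac{f_z(P)}{2C}.$$

Apply Huber's algorithm with $\epsilon=c/C$ and negate the result. This gives a coin of bias $f_z(P)/C$ at bounded expected cost.

Repeatedly choose $z\in Y$ uniformly and toss its coin, and output $z$ at the first head. The output has the required distribution, and the expected number of trials is at most $C/c$. ∎

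Call $P\in\mathcal M$ **regular** if there are an open neighborhood $U$ of $P$ in $\mathcal M$, a number $\sigma>0$, a set $Y\subseteq Z$, and smooth maps $\mu^\circ$ and Π such that, for all $Q\in U$:

**(R1)** $\Pi(Q)$ is the orthogonal projection matrix onto the span of $\mathrm{Opt}(Q)-\mathrm{Opt}(Q)$.

**(R2)** $\mu^\circ(Q)+v\in\mathrm{Opt}(Q)$ for every $v$ in this span with $\|v\|\le\sigma$.

**(R3)** $\mu_z^\circ(Q)\ge\sigma$ for $z\in Y$, and $m_z(Q)=0$ for $z\notin Y$.

If the optimal lottery is unique near $P$, regularity means that it is smooth and has constant support there.

**Lemma 3.** *Let $U$ and σ be as above, and let $j\ge2/\sigma$. One finisher is valid for all $Q\in U$, at a cost $G(U,j)$ that does not depend on δ.*

*Proof.* For $Q\in U$, the map

$$\pi_Q(\mu)=\mu^\circ(Q)+\Pi(Q)(\mu-\mu^\circ(Q))$$

is the orthogonal projection onto the affine hull of $\mathrm{Opt}(Q)$. Define the smooth map

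$$\nu(Q)=\sum\beta_Q\,\pi_Q(\hat\mu)+a(Q)\,\mu^\circ(Q).$$

We show that $\nu(Q)$ is optimal and exceeds $p(Q)$ on $Y$.

Since $\hat\mu_Q$ lies in the affine hull, both $\|\pi_Q(\hat\mu)-\hat\mu_Q\|$ and $\|\pi_Q(\hat\mu)-\hat\mu\|$ are at most $\|\hat\mu-\hat\mu_Q\|$. Put $v=\sum\beta_Q(\pi_Q(\hat\mu)-\hat\mu_Q)$. This vector lies in the span in (R1), and (4) gives

$$\|v\|\le3\xi_j\le\frac{\sigma}{2j}\le\sigma a(Q).$$

By (R2) and convexity,

$$\nu(Q)=\sum\beta_Q\,\hat\mu_Q+a(Q)\Big(\mu^\circ(Q)+\frac{v}{a(Q)}\Big)\in\mathrm{Opt}(Q).$$

For $z\in Y$, (4) and (R3) also give

$$\nu_z(Q)-p_z(Q)\ge\frac{\sigma}{j}-3\xi_j\ge\frac{\sigma}{2j}.$$

The finisher returns the proposal if it lies in $Y$. Otherwise it runs the procedure of Lemma 2 on the functions $\nu_z-p_z$, $z\in Y$. These functions do not depend on δ, so neither does the cost.

The functions sum to $1-\sum_{z\in Y}p_z(Q)$, which is the probability that there is no proposal in $Y$. If the test were skipped, the output would therefore have distribution exactly $\nu(Q)$. The test changes the output only when a proposal outside $Y$ passes. By (R3) and (T1), this has probability at most δ′. ∎

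## Convergence to Optimal

The *core* of $P\in\mathcal M$ is the set of optimal lotteries that remain nearly optimal at all nearby models:

$$\mathrm{Core}(P)=\{\mu\in\mathrm{Opt}(P):\ \mathrm{dist}(\mu,\mathrm{Opt}(Q))\to0\text{ as }Q\to P\text{ in }\mathcal M\}.$$

This is the Kuratowski lower limit of Opt, and it is compact. Call $P$ **stable** if its core is nonempty. Define the price of a policy, and the characteristic time of a stable model, by

$$T_z(P)=\inf\big\{\|u\|_1:\ u\in(0,\infty)^X,\ \exists\eta>0\ \ \forall P'\in\mathrm{Alt}_z(\eta):\ D_u(P,P')\ge1\big\},\tag{5}$$

$$T^*(P)=\min_{\mu\in\mathrm{Core}(P)}\ \sum_{z:\,\mu_z>0}\mu_z\,T_z(P).\tag{6}$$

An empty infimum is ∞. If a lottery in the core uses $z$, then for small η the set $\mathrm{Alt}_z(\eta)$ avoids a ball around $P$. Pinsker's inequality then shows that $T_z(P)$ is finite. Hence $T^*(P)$ is finite.

Suppose $\mathrm{Opt}(P)$ always consists of all lotteries on a set of correct answers. Then $\mathrm{Alt}_z(\eta)$, for $\eta<1$, is the set of models for which $z$ is wrong, and $T^*=\min_zT_z$. This is the characteristic time of Degenne and Koolen (2019). The second half of the next proof adapts their argument with mixtures of alternatives.

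**Theorem 1.** *Take any δ-trustworthy trainers, one for each δ, whose probability of halting under $P\in\mathcal M$ tends to one as δ → 0. Then $P$ is stable, and every limit point of their output distributions lies in $\mathrm{Core}(P)$. For all $z$ and all $0<t<T_z(P)$,*

$$\Pr\nolimits_P(\hat z=z,\ \tau\le tL)\to0 .\tag{7}$$

*Consequently $\liminf_{\delta\to0}E_P[\tau]/L\ge T^*(P)$.*

*Proof.* Fix δ. The probability of returning $z$ within $n$ samples is a polynomial in the model, so $\lambda_z$ is lower semicontinuous. Since $\mathrm{err}_Q$ is nondecreasing and Lipschitz,

$$\limsup_{Q\to P}\ \mathrm{err}_Q(\lambda(P))\le\delta .$$

Let μ be a limit point of $\lambda(P)$ as δ → 0. It is a lottery, and the Lipschitz property gives $\limsup_{Q\to P}\mathrm{err}_Q(\mu)=0$, where $Q=P$ is allowed. Hence $\mu\in\mathrm{Core}(P)$.

To prove (7), choose $t<t'<T_z(P)$. Let $\mathcal C$ be the set of vectors $(\mathrm{KL}(P_x\|P'_x))_x$ with $P'\in\mathrm{Alt}_z(\delta)$ and all entries finite. We claim that its convex hull contains a vector with all entries below $1/t'$.

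If not, the separating hyperplane theorem gives a probability vector $w$ with $w\cdot v\ge1/t'$ for all $v\in\mathcal C$. (Any $w$ will do if $\mathcal C$ is empty.) For every $\zeta>0$, the vector $u=t'w+\zeta\mathbf 1$ is then feasible in (5) with $\eta=\delta$. This gives $T_z(P)\le t'$, a contradiction.

So there are finitely many models $P^i\in\mathrm{Alt}_z(\delta)$ and convex weights $q_i$ such that

$$\ell_x(\omega)=\sum_iq_i\ln\frac{P_x(\omega)}{P^i_x(\omega)}$$

has mean at most $1/t'$ under $P_x$, for every $x$. On the support of $P_x$ we also have $\ell_x(\omega)\ge\ln P_x(\omega)$. These two facts bound $|\ell_x|$ on that support by a constant independent of δ.

Let Λ be the sum of ℓ over the first $\min(\tau,\lfloor tL\rfloor)$ observations. Under $P$, it is at most $tL/t'$ plus a martingale with at most $tL$ bounded increments. By Chebyshev's inequality, $\Lambda\le tL/t'+L^{2/3}$ with probability tending to one.

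Let $F$ be the event that this inequality holds, $\hat z=z$ and $\tau\le tL$. Trustworthiness gives $\Pr_{P^i}(F)\le m_z(P^i)+\delta\le2\delta$. By a change of measure and Jensen's inequality,

$$2\delta\ \ge\ \sum_iq_i\Pr\nolimits_{P^i}(F)\ \ge\ E_P\big[\mathbf 1_F\,e^{-\Lambda}\big]\ \ge\ \Pr\nolimits_P(F)\,e^{-tL/t'-L^{2/3}}.$$

Since $\delta=e^{-L}$ and $t<t'$, we get $\Pr_P(F)\to0$. This proves (7).

Finally, take a sequence of values of δ that attains the lower limit of $E_P[\tau]/L$, and along which $\lambda(P)$ converges to some $\mu\in\mathrm{Core}(P)$. By (7), the lower limit is at least $\sum_{z:\mu_z>0}\mu_zT_z(P)\ge T^*(P)$. ∎

For the matching upper bound, the pilot must be accurate enough to detect stability. Say that the radii $(r_j)$ *resolve* a stable model $P$ if some minimizer μ in (6) satisfies, for all large $j$,

$$\mathrm{dist}(\mu,\mathrm{Opt}(Q))\le\xi_j\quad\text{for all }Q\in\mathcal M\text{ with }\|Q-P\|\le2r_j .\tag{8}$$

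By the definition of the core, every stable model is resolved by some sequence.

**Theorem 2.** *For any radii $r_j\downarrow0$, the parameter $j=j(\delta)$ can be chosen, independently of the true model, so that Algorithm 1 is δ-trustworthy and has the following properties.*

*(a) At every resolved $P$, it halts with probability tending to one as δ → 0. Every limit point of its output distribution attains the minimum in (6), and*

$$\tau/L-T_{\hat z}(P)\to0\quad\text{in probability.}$$

*(b) At every $P$ with $\mathrm{Core}(P)=\mathrm{Opt}(P)$, it has $E_P[\tau]<\infty$ for every δ.*

*(c) At every resolved and regular $P$, it has $E_P[\tau]/L\to T^*(P)$.*

Theorems 1 and 2(a) together show that trustworthy training can end at $P$, with probability tending to one, exactly when $P$ is stable. This requires no assumption beyond those in the Background.

*Proof. Choice of $j$.* Cover the regular models by countably many neighborhoods $U_1,U_2,\dots$ from the definition of regularity, with constants $\sigma_1,\sigma_2,\dots$. Enlarge the numbers $L_j$ so that they increase to infinity and so that $\sqrt{L_j}$ exceeds both

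- the size of the pilot, and
- every $G(U_i,j)$ with $i\le j$ and $j\ge2/\sigma_i$.

Let $j(\delta)$ be the largest $j$ with $L_j\le L$. If $L<L_2$, first decrease δ to $e^{-L_2}$. Then $j(\delta)\to\infty$, and Lemma 1 gives trustworthiness.

*Cost of steps 1 and 2.* Let $P$ be resolved, with μ as in (8), and fix $\zeta>0$. By (5), after a slight rescaling, there are $\eta,\zeta'>0$ and vectors $u^z$, for $z$ in the support of μ, such that

$$\|u^z\|_1\le T_z(P)+\zeta,\qquad D_{u^z}(P,P')\ge1+\zeta'\ \text{ for all }P'\in\mathrm{Alt}_z(\eta).$$

We claim that $D_{u^z}(Q,\cdot)\ge1$ on $\mathrm{Alt}_z(\eta)$ for all $Q$ close enough to $P$. Otherwise there are $Q_k\to P$ and $P'_k\in\mathrm{Alt}_z(\eta)$ with $D_{u^z}(Q_k,P'_k)<1$. By compactness we may assume $P'_k\to P'$. Joint lower semicontinuity of KL gives $D_{u^z}(P,P')\le1$. But $D_{u^z}(P,\cdot)$ is continuous as a map into $[0,\infty]$, so $D_{u^z}(P,P')\ge1+\zeta'$. This contradiction proves the claim.

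By the claim and (8), for large $j$ the pair $(\mu,(u^z))$ is a plan for every $\hat P$ within $r_j/2$ of $P$. Each such $\hat P$ is active, and its chosen plan has price at most $T^*(P)+\zeta+1/j$. The other pilot outcomes have probability at most $\xi_j$, and any plan they use has price at most $j$.

Let $\tau_0$ count the samples in steps 1 and 2. Then

$$E[\tau_0]\le\sqrt L+|X|+(1+1/j)\,L\,\big(T^*(P)+\zeta+1/j+j\xi_j\big).$$

Since ζ was arbitrary, this bound and (T2) give

$$\limsup_{\delta\to0}\frac{E[\tau_0]}L\le T^*(P),\qquad\Pr(\text{step 3 is reached})\le2\xi_j+\frac1j\to0.\tag{9}$$

*Part (a).* By (9), the trainer halts with $\tau=\tau_0$ with probability tending to one, so Theorem 1 applies. Let $C$ exceed all the finite prices at $P$. Put $V=\min(T_{\hat z}(P),C)$, with $V=0$ if there is no output.

The limit points of the output distribution lie in the core. Hence $\liminf E[V]\ge T^*(P)$, and $V=T_{\hat z}(P)$ with probability tending to one. By (7), the bounded variable $(V-\tau_0/L)_+$ tends to zero in probability, and so in mean. Therefore

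$$E|\tau_0/L-V|=E[\tau_0/L]-E[V]+2E(V-\tau_0/L)_+\to0 .$$

This proves the convergence in probability. With (9) it also gives $E[V]\to T^*(P)$, so every limit point is a minimizer.

*Part (b).* By Lemma 1 there is $\mu^+\in\mathrm{Opt}(P)$ with $\sum_z(e_z(P)-\mu^+_z)_+\le\delta'$. The vector $(\mu^+-e(P))_+$ has total mass at least $1-\sum_ze_z(P)>0$. Let ψ be its normalization, and consider the finisher that draws from ψ without sampling. Under $Q$, the resulting output distribution is

$$e(Q)+\Big(1-\sum_ze_z(Q)\Big)\psi .$$

At $Q=P$ this is coordinatewise at most $\max(e(P),\mu^+)$, so it exceeds $\mu^+$ by at most δ′ in total. It is continuous in $Q$, and $\mu^+$ lies in the core. The finisher is therefore valid on a neighborhood of $P$ in $\mathcal M$. Since $\rho_n\to0$, the last claim of Lemma 1 applies with some finite $N$.

*Part (c).* Fix $i$ with $P\in U_i$, and fix $\rho>0$ such that $U_i$ contains all models of $\mathcal M$ within ρ of $P$. For small δ, Lemma 3 gives a finisher valid on $U_i$ at cost $\sqrt L$. It is available whenever $P\in B_n$, $2\rho_n\le\rho$ and $n\ge\sqrt L$.

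So Lemma 1 applies with $N=O(L)$. The constant here depends on ρ but not on $j$. By (9), step 3 contributes $o(L)$ to $E_P[\tau]$, and $\limsup E_P[\tau]/L\le T^*(P)$. Theorem 1 gives the reverse inequality. ∎

Call a problem *semialgebraic* if the set $\{(P,\mu):P\in\mathcal M,\ \mu\in\mathrm{Opt}(P)\}$ is defined by a first-order formula in polynomial inequalities over the reals. Both examples in the Background are semialgebraic, since policy values are rational functions of $P$. They remain so when some parameters are known or are tied together.

**Theorem 3.** *In a semialgebraic problem, take $r_j=e^{-j}$. Then the conclusions of Theorem 2(a) hold at every stable model. At almost every $P\in\mathcal M$, with respect to Hausdorff measure of dimension $\dim\mathcal M$, the trainer has finite expected cost for every δ, and*

$$\lim_{\delta\to0}\frac{E_P[\tau]}{\ln(1/\delta)}=\min_{\mu\in\mathrm{Opt}(P)}\sum_{z:\,\mu_z>0}\mu_z\,T_z(P).$$

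*At these models, no δ-trustworthy trainers have a smaller lower limit.*

*Proof.* We use the following standard facts (Bochnak, Coste and Roy 1998; van den Dries 1998).

1. Sets and functions defined by such formulas are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection.
2. A semialgebraic function of $r>0$ that tends to zero with $r$ is $O(r^c)$ for some $c>0$.
3. Given finitely many semialgebraic functions on $\mathcal M$, there is a finite partition of $\mathcal M$ into connected semialgebraic $C^3$ submanifolds on which the functions are $C^3$. The closure of each piece adds only a set of smaller dimension.

By fact 3, almost every point of $\mathcal M$ has a neighborhood in $\mathcal M$ that lies in one piece. Near such a point, the given functions agree on $\mathcal M$ with $C^3$ functions on the ambient space.

Let $P$ be stable and let μ be a minimizer in (6). The function

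$$r\mapsto\sup\{\mathrm{dist}(\mu,\mathrm{Opt}(Q)):Q\in\mathcal M,\ \|Q-P\|\le r\}$$

is semialgebraic and tends to zero. By fact 2, its value at $2e^{-j}$ is eventually below $\xi_j$. So every stable model is resolved.

Next, select $\mu^\circ(Q)$ semialgebraically in the relative interior of $\mathrm{Opt}(Q)$. Its support contains the support of every optimal lottery. Apply fact 3 to $\mu^\circ$, to the indicator of its support, to Π, and to the largest radius in $(0,1]$ for which (R2) holds. Near almost every point the support is constant, and this radius and the positive coordinates of $\mu^\circ$ are bounded away from zero. So almost every model is regular.

Finally, for each $v\in\mathbb Q^Z$, the function $Q\mapsto\mathrm{dist}(v,\mathrm{Opt}(Q))$ is continuous almost everywhere. Hence all these functions are continuous at almost every $P$. For such a $P$ and any $\mu\in\mathrm{Opt}(P)$,

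$$\limsup_{Q\to P}\ \mathrm{dist}(\mu,\mathrm{Opt}(Q))\le2\|\mu-v\|\quad\text{for every }v\in\mathbb Q^Z.$$

Thus $\mathrm{Core}(P)=\mathrm{Opt}(P)$. The claims now follow from Theorems 1 and 2. ∎

## Sample Bounds

We evaluate the prices in a constrained MDP with one state and three treatments.

- A strong drug has reward 1 and causes a side effect with unknown probability θ.
- A mild drug has reward 1/4 and a known side effect probability of 0.1.
- Waiting has no reward and no side effect.

The expected side effect rate must be at most 0.1.

For $\theta\le0.1$ the strong drug is optimal, and for $\theta>0.4$ the mild drug is. For $0.1<\theta<0.4$, the unique optimal lottery gives the strong drug with probability $0.1/\theta$ and otherwise waits. The only unstable model is $\theta=0.4$. Writing kl for the Bernoulli divergence, (5) gives, for $0.1\le\theta<0.4$,

$$T_{\rm strong}=\frac1{\mathrm{kl}(\theta,0.4)},\qquad T_{\rm wait}=\frac1{\min\{\mathrm{kl}(\theta,0.1),\ \mathrm{kl}(\theta,0.4)\}} .$$

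By Theorem 1, identifying which treatments the optimal lottery uses costs at least $T_{\rm wait}\ln(1/\delta)$ samples to first order. At $\theta=0.1$ it cannot be done at all.

Table 1: Prices in the treatment problem, in units of $\ln(1/\delta)$ samples. The first row is stable but not regular, so only the limit in probability is asserted there.

| θ | Probability of waiting | $T_{\rm strong}$ | $T_{\rm wait}$ | $T^*$ |
|---|---|---|---|---|
| 0.1 | 0 | 4.4 | ∞ | 4.4 |
| 0.101 | 0.010 | 4.5 | $1.8\times10^5$ | $1.8\times10^3$ |
| 0.11 | 0.091 | 4.8 | 1852 | 173 |
| 0.2 | 0.500 | 10.9 | 22.5 | 16.7 |
| 0.3 | 0.667 | 46.3 | 46.3 | 46.3 |

At $\theta=0.101$, in the limit of small δ, about 99% of runs end after $4.5\ln(1/\delta)$ samples. Identifying the support takes about 40,000 times as long. As $g=\theta-0.1$ decreases to zero, the cost of identification grows like $1/g^2$, while $T^*$ grows like $1/g$.

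We close by showing that the smoothness and convexity assumptions cannot be dropped.

**Proposition 1.** *Let the model be one coin of bias $\theta\in[0,1]$, and let $Z=\{0,1\}$.*

*(i) Suppose the unique optimal lottery gives policy 0 probability $\frac12-|\theta-\frac12|^\alpha$, where $1<\alpha<2$. Then $\theta=\frac12$ is stable, but for small δ every δ-trustworthy trainer has $E[\tau]\ge\frac18(4\delta)^{1-2/\alpha}$ there.*

*(ii) There is a nonconvex Opt with $\mathrm{Core}=\mathrm{Opt}$ everywhere for which no δ-trustworthy trainer with $\delta<1/6$ halts almost surely at all models.*

*Proof.* (i) Stability follows from continuity. We may assume that $E[\tau]$ is finite at $\theta=\frac12$, so the output there is 0 with probability at least $\frac12-\delta$.

Let $t=(4\delta)^{1/\alpha}$. The likelihood ratios of $\frac12+t$ and $\frac12-t$ against $\frac12$ have product $(1-4t^2)^\tau$. Their sum is therefore at least $2(1-4t^2)^{\tau/2}\ge2-8t^2\tau$. Integrating over the event $\hat z=0$ gives

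$$2\big(\tfrac12-t^\alpha+\delta\big)\ge2\big(\tfrac12-\delta\big)-8t^2E[\tau],$$

which rearranges to the claim.

(ii) Let $(\frac13,\frac23)$ be optimal when $\theta<\frac23$, let $(\frac23,\frac13)$ be optimal when $\theta>\frac13$, and let nothing else be optimal. If a trainer always halts almost surely, then $\lambda_0$ and $\lambda_1$ are lower semicontinuous and sum to one, so they are continuous. Trustworthiness gives $\lambda_0<\frac12$ at $\theta=0$ and $\lambda_0>\frac12$ at $\theta=1$. Hence $\lambda_0=\frac12$ at some θ, where the error is $1/6$. ∎

Part (i) shows that the smoothness of order greater than two in Theorem 2(c) cannot be lowered to any order below two.

## Conclusion

For problems with finitely many pure policies and convex sets of optimal lotteries, an optimal lottery can be played with high confidence exactly when one is stable. Neither a separation gap nor a known support is needed. The training time is set, to first order, by the price of the policy that is actually drawn. For constrained MDPs and finite zero-sum games, the least average of these prices over optimal lotteries is the exact constant in the expected training time at almost every model.

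These results are asymptotic in δ and assume a simulator. The plans, the finishers and the schedule $j(\delta)$ are shown to exist, but we give no efficient way to compute them. Efficient versions, and training along a single trajectory, remain open.

## References

- Al Marjani, A., and Proutiere, A. 2021. Adaptive sampling for best policy identification in Markov decision processes. In *ICML*.
- Altman, E. 1999. *Constrained Markov Decision Processes*. Chapman and Hall.
- Bochnak, J.; Coste, M.; and Roy, M.-F. 1998. *Real Algebraic Geometry*. Springer.
- Brunskill, E. 2010. When policies can be trusted: Analyzing a criteria to identify optimal policies in MDPs with unknown model parameters. In *ICAPS*.
- Cover, T., and Thomas, J. 2006. *Elements of Information Theory*, 2nd edition. Wiley.
- Degenne, R., and Koolen, W. 2019. Pure exploration with multiple correct answers. In *NeurIPS*.
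- Dughmi, S.; Hartline, J.; Kleinberg, R.; and Niazadeh, R. 2017. Bernoulli factories and black-box reductions in mechanism design. In *STOC*.
- Even-Dar, E.; Mannor, S.; and Mansour, Y. 2006. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research* 7:1079–1105.
- Garivier, A., and Kaufmann, E. 2016. Optimal best arm identification with fixed confidence. In *COLT*.
- Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58:13–30.
- Holtz, O.; Nazarov, F.; and Peres, Y. 2011. New coins from old, smoothly. *Constructive Approximation* 33:331–363.
- Huber, M. 2016. Nearly optimal Bernoulli factories for linear functions. *Combinatorics, Probability and Computing* 25:577–591.
- Jiang, J., and Ye, Y. 2024. Achieving instance-dependent sample complexity for constrained Markov decision process. arXiv:2402.16324.
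- Jiang, J., and Zhang, M. 2026. An LP-based approach for bilinear saddle point problem with instance-dependent guarantee and noisy feedback. arXiv:2602.12513.
- Karnin, Z. 2016. Verification based solution for structured MAB problems. In *NIPS*.
- Keane, M., and O'Brien, G. 1994. A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation* 4:213–219.
- Maiti, A.; Jamieson, K.; and Ratliff, L. 2023. Instance-dependent sample complexity bounds for zero-sum matrix games. In *AISTATS*.
- Nacu, Ş., and Peres, Y. 2005. Fast simulation of new coins from old. *Annals of Applied Probability* 15:93–115.
- Paes Leme, R., and Schneider, J. 2022. Multiparameter Bernoulli factories. arXiv:2202.07216.
- Poiani, R.; Bernasconi, M.; and Celli, A. 2025. Pure exploration with infinite answers. arXiv:2505.22473.
- Rhee, C.-H., and Glynn, P. 2015. Unbiased estimation with square root convergence for SDE models. *Operations Research* 63:1026–1043.
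- van den Dries, L. 1998. *Tame Topology and O-minimal Structures*. Cambridge University Press.
- Weissman, T.; Ordentlich, E.; Seroussi, G.; Verdú, S.; and Weinberger, M. 2003. Inequalities for the L1 deviation of the empirical distribution. Technical report, HP Labs.
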